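\documentclass[a4paper,10pt]{article}
\usepackage{amssymb,amsmath}
\newtheorem{pro}{Proposition}[section]
\newcommand{\dem}{\noindent{\bf Proof. }}
\newcommand{\fdem}{\hfill$\square$\medskip}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cC}{\mathcal C}

\begin{document}

\begin{center}
{\Large\bf\itshape Innovation copulas that order the two extreme value limits\\
of an M5 process with positive signatures}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} An M5 process has two limiting extreme value copulas: $C$, for its own maxima, and $\hat C$, for the maxima of an independent sample from its stationary law. We fix the signatures and ask whether some jointly tail dependent innovation copula makes $C$ more dependent than $\hat C$. We assume that the non-zero signature vectors are strictly positive and satisfy a moment condition, which is automatic when they are finitely many. In every dimension we then give necessary and sufficient conditions for the lower orthant, upper orthant, concordance and supermodular orders. Whenever a suitable innovation copula exists, every Galambos copula with a small enough parameter is suitable. The logistic family does not have this property. If no bivariate margin of $C$ equals that of $\hat C$, the lower orthant problem is decided by the pairs of components, and the other three problems have a common answer.}

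\section{Introduction}

Ferreira (2012) extended the M4 processes of Smith and Weissman (1996) by letting the innovations have a copula. Take independent random vectors $(Z_{l,n,1},\ldots,Z_{l,n,d})$, $l\geq1$, $n\in\mathbb Z$, with standard Fr\'echet margins and copula $C_{\bf Z}$. Take also nonnegative signatures $\alpha_{l,k}=(\alpha_{l,k,1},\ldots,\alpha_{l,k,d})$ with $\sum_{l,k}\alpha_{l,k,j}=1$ for each $j$. The M5 process is
\[
Y_{n,j}=\max_{l\geq1}\max_{k\in\mathbb Z}\alpha_{l,k,j}Z_{l,n-k,j},\qquad j\in D=\{1,\ldots,d\},\quad d\geq2 .
\]
Suppose that $C_{\bf Z}$ is positive lower orthant dependent and attracted to a max-stable copula $C^*$. One may always take $C_{\bf Z}=C^*$, and we call $C^*$ the innovation copula. Put
\[
\theta_j=\sum_l\max_k\alpha_{l,k,j},\qquad \beta_{l,j}=\theta_j^{-1}\max_k\alpha_{l,k,j}.
\]
By Propositions 2.1 and 2.2 of Ferreira (2012), the limiting copulas for the maxima of the process and of the associated independent sequence are, respectively,
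\begin{equation}\label{cop}
C(u)=\prod_lC^*\big(u_1^{\beta_{l,1}},\ldots,u_d^{\beta_{l,d}}\big),\qquad
\hat C(u)=\prod_{l,k}C^*\big(u_1^{\alpha_{l,k,1}},\ldots,u_d^{\alpha_{l,k,d}}\big).
\end{equation}
The choice $C^*(u)=\min_ju_j$ gives the M4 case.

Ferreira observed that, as the signatures vary, the tail dependence coefficients of $C$ can be larger or smaller than those of $\hat C$. We keep the signatures fixed and vary the ingredient that distinguishes M5 from M4. {\it For which signatures is there an innovation copula under which clustering increases dependence, in the sense that $C$ dominates $\hat C$?} The product copula always gives $C=\hat C$, so we require $C^*$ to be jointly tail dependent.

Under the positivity and moment condition (\ref{M}) below, Propositions \ref{lo} and \ref{uo} answer this question for four dependence orders. The criteria involve only the function
\begin{equation}\label{G}
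G(p)=\sum_l\prod_{j}\beta_{l,j}^{p_j}-\sum_{l,k}\prod_{j}\alpha_{l,k,j}^{p_j}
\end{equation}
on the unit simplex, where zero vectors are omitted from the sums. Moreover, the search over all innovation copulas reduces to the one-parameter Galambos family. The choice of $C^*$ matters. For some signatures clustering lowers the tail dependence coefficient in the M4 process and under every tail dependent logistic copula, and yet $C$ dominates $\hat C$ in all four orders under suitable Galambos innovations.

Relations between the two limits have been studied through the multivariate extremal index (Martins and Ferreira, 2005; Ehlert and Schlather, 2008; Ferreira and Ferreira, 2020). Corradini and Strokorb (2024) characterised the orthant and concordance orders between two given max-stable laws, and showed that these orders differ when $d\geq3$.

The closest results come from the comparison of statistical experiments. The operation in (\ref{cop}) is the multiplication of D-norms (Falk, 2019). It corresponds to a product of experiments in which $C^*$ acts as a catalyst, and $G$ is a difference of Hellinger transforms. Large-sample and catalytic versions of the Blackwell order have been described through such transforms by Mu {\it et al.} (2021) for $d=2$, and by Farooq {\it et al.} (2024) and Haapasalo (2026) for general $d$. Their conditions also involve exponents outside the simplex, and are sufficient and almost necessary. For $d=2$ our four orders reduce to the reversed Blackwell order, so our criterion is a variant of theirs, with an explicit unbounded catalyst. For $d\geq3$ the orthant orders are weaker than the reversed Blackwell order, and their criteria turn out to differ from each other. Our criteria are exact, also when some margins of $C$ and $\hat C$ coincide.

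Three further ideas have precedents. Pomatto {\it et al.} (2020) used widely spread independent noise to create univariate stochastic dominance. Our way of obtaining positivity for a large exponent resembles the theorem of P\'olya (1928) on positive forms. The reduction to pairs resembles the fact that, for a fixed prior, the error exponent in multiple hypothesis testing is determined by pairs (Leang and Johnson, 1997).

Section 2 shows what an ordering implies about the signatures, and Section 3 analyses Galambos innovations. The criteria are proved in Sections 4 and 5. The last section contains examples.

\section{The signatures and the two limiting copulas}

For $w\in(0,\infty)^d$ write $\|w\|=\max_jw_j$ and $r(w)=\max_jw_j/\min_jw_j$. Zero vectors are omitted from all sums over signatures. We assume throughout that {\it every non-zero $\alpha_{l,k}$ belongs to $(0,\infty)^d$ and}
\begin{equation}\label{M}
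\sum_{l,k}\|\alpha_{l,k}\|\,r(\alpha_{l,k})^{\varepsilon}<\infty\quad\mbox{\it for some }\varepsilon>0 .
\end{equation}
A reference to (\ref{M}) includes the positivity. The condition holds for finitely many positive vectors, and for geometric signatures $(1-a_j)a_j^k$, $k\geq0$, with $0<a_j<1$.

The vectors $\beta_l$ inherit (\ref{M}). Indeed, choose $k$ to maximise $\|\alpha_{l,k}\|$. The vector $(\theta_j\beta_{l,j})_j$ dominates $\alpha_{l,k}$ and has the same norm, so its ratio $r$ is no larger. Division by the $\theta_j$ changes both quantities by bounded factors. We abbreviate
\[
\int f\,d\mu=\sum_lf(\beta_l)-\sum_{l,k}f(\alpha_{l,k}),\qquad w^p=\prod_jw_j^{p_j},
\]
so that $G(p)=\int w^p\,d\mu(w)$.

Let $U$ and $\hat U$ have distribution functions $C$ and $\hat C$. We write
\begin{itemize}
\item $\hat C\preceq_{lo}C$ if $\hat C(u)\leq C(u)$ for all $u$;
\item $\hat C\preceq_{uo}C$ if $P(\hat U>u)\leq P(U>u)$ for all $u$;
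\item $\hat C\preceq_{c}C$ if both relations hold;
\item $\hat C\preceq_{sm}C$ if $Ef(\hat U)\leq Ef(U)$ for all continuous supermodular $f$ on $[0,1]^d$.
\end{itemize}
The last order implies the others (M\"uller and Stoyan, 2002).

By the spectral representation (Resnick, 1987), there is a random vector $W\geq0$ with $EW_j=1$ and $-\log C^*(e^{-x_1},\ldots,e^{-x_d})=E\max_jx_jW_j$. We call $C^*$ {\it jointly tail dependent} if its $d$-variate tail dependence coefficient $E\min_jW_j$ is positive. For given signatures, an order $\preceq$ is {\it attainable} if $\hat C\preceq C$ for some jointly tail dependent $C^*$.

For non-empty $J\subset D$ and $x\in(0,\infty)^J$ put
\[
\rho_J(x)=\int E\min_{j\in J}(x_jw_jW_j)\,d\mu(w).
\]
This function is continuous and homogeneous of order one, and it vanishes if $|J|=1$. Denote the $J$-margins of the two copulas by $C_J$ and $\hat C_J$. From (\ref{cop}) and inclusion--exclusion,
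\begin{equation}\label{ie}
\log C_J(e^{-x})-\log\hat C_J(e^{-x})=\sum_{\emptyset\neq B\subset J}(-1)^{|B|}\rho_B(x_B).
\end{equation}

Let $\Sigma=\{p\geq0:\sum_jp_j=1\}$. Let $\Sigma_J$ be the face of vectors supported in $J$, and $\Sigma_J^\circ$ its relative interior. Define
\[
\pi_J(p)=\prod_{j\in J}p_j,\qquad \gamma_J(p)=G(p)/\pi_J(p)\quad(p\in\Sigma_J^\circ).
\]
Infima of $\pm\gamma_J$ are always taken over $\Sigma_J^\circ$.

We call $J$ {\it tied} if $G$ vanishes on $\Sigma_J$. Singletons are tied, and so are subsets of tied sets. A minimal untied set is {\it critical}, and $\cJ$ denotes the family of critical sets. If no pair is tied, $\cJ$ consists of all pairs.

\begin{pro}\label{nec}
Assume (\ref{M}) and let $|J|\geq2$.
\begin{itemize}
\item[(a)] If $J$ is tied, then $\rho_J=0$ and $C_J=\hat C_J$ for every $C^*$.
\item[(b)] If $J$ is untied and $C^*$ is jointly tail dependent, then $\rho_J$ is not identically zero and $C_J\neq\hat C_J$. If moreover $\sigma\rho_J\geq0$ for a sign $\sigma\in\{-1,1\}$, then $\inf\sigma\gamma_J>0$.
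\end{itemize}
\end{pro}

\dem Fix $i\in J$ and let $m_J$ be the measure $\prod_{j\in J\setminus\{i\}}dx_j/x_j$ on $\{x\in(0,\infty)^J:x_i=1\}$. For $p\in\Sigma_J^\circ$,
\[
\int\min_{j\in J}x_j\;x^{-p}\,dm_J(x)=\int_0^1\prod_{j\in J\setminus\{i\}}\frac{t^{-p_j}}{p_j}\,dt=\frac1{\pi_J(p)} .
\]
Replacing $\min x_j$ by $\min a_jx_j$, with $a\geq0$, multiplies this integral by $a^p$. We apply Tonelli's theorem to each of the two series that define $\mu$ and obtain
\begin{equation}\label{mel}
\int\rho_J(x)\,x^{-p}\,dm_J(x)=\gamma_J(p)\,E(W^p),
\end{equation}
with absolute convergence. Here $E(W^p)\leq1$ by H\"older's inequality, and $E(W^p)>0$ if $C^*$ is jointly tail dependent.

In the variables $\log x_j$, the left side of (\ref{mel}) is a two-sided Laplace transform. If $J$ is tied, it vanishes on an open set, so $\rho_J=0$. The same holds for the subsets of $J$, and (\ref{ie}) gives (a).

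Under the hypotheses of (b), the right side of (\ref{mel}) is not identically zero, so neither is $\rho_J$. If $C_J=\hat C_J$, then (\ref{ie}) and induction over the subsets of $J$ would give $\rho_J=0$. Hence $C_J\neq\hat C_J$.

Finally, suppose that $\sigma\rho_J\geq0$. By continuity, $\sigma\rho_J$ is bounded away from zero on a compact set of positive $m_J$-measure. On that set $x^{-p}$ is bounded away from zero uniformly in $p$. Thus $\sigma\gamma_J(p)E(W^p)\geq c>0$ for all $p\in\Sigma_J^\circ$, and $\sigma\gamma_J\geq c$.
\fdem

If $\cJ$ is empty, then $C=\hat C$ for all innovations and the criteria below hold trivially. In the proofs we therefore take $\cJ$ to be non-empty.

\section{The M5 process with Galambos innovations}

The Galambos copula with parameter $\delta>0$ (see Joe, 1997) is
\[
C^*_\delta(e^{-x})=\exp\Big\{\sum_{\emptyset\neq B\subset D}(-1)^{|B|}\Big(\sum_{j\in B}x_j^{-\delta}\Big)^{-1/\delta}\Big\}.
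\]
It corresponds to independent Weibull variables $W_j$ with shape $\delta$ and mean one, for which $E\min_{j\in B}x_jW_j=(\sum_{j\in B}x_j^{-\delta})^{-1/\delta}$. In particular it is jointly tail dependent.

In this section $C^*=C^*_\delta$ and $\xi=1/\delta$. For $y\in[0,\infty)^d\setminus\{0\}$ put $s=\sum_jy_j$ and
\[
\Psi(y)=\int\Big(\sum_jy_jw_j^{-\delta}\Big)^{-\xi}d\mu(w).
\]
Let $G_\delta$ be the restriction of $\Psi$ to $\Sigma$. Then
\begin{equation}\label{psi}
\Psi(y)=s^{-\xi}G_\delta(y/s),\qquad \rho_B(x)=\Psi(y_B,0)\quad\mbox{when }y_j=x_j^{-\delta},\ j\in B.
\end{equation}

Let $\cC^m$ be the space of functions on $\Sigma$ that are $m$ times continuously differentiable up to the boundary, with its usual norm. We extend such functions to $[0,\infty)^d\setminus\{0\}$ by homogeneity of order zero, and write $\partial_I=\prod_{j\in I}\partial_j$. Let $\mathcal V$ be the subspace of $\cC^{2d}$ of functions that vanish on $\Sigma_J$ for every tied $J$.

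\begin{pro}\label{conv}
Assume (\ref{M}). Then $G\in\mathcal V$, $G_\delta\in\mathcal V$ for all small $\delta$, and $G_\delta\to G$ in $\cC^{2d}$ as $\delta\downarrow0$.
\end{pro}

\dem Fix $w$, and let $M(p)=(\sum_jp_jw_j^{-\delta})^{-\xi}$ for $p\in\Sigma$. Then $M\leq\|w\|$, and $M(p)\to w^p$ uniformly in $p$. Put
\[
g_{ij}(p)=\frac{w_i^{-\delta}-w_j^{-\delta}}{\delta\sum_kp_kw_k^{-\delta}} .
\]
We have $g_{ij}\to\log(w_j/w_i)$ uniformly in $p$, and
\[
|g_{ij}|\leq\frac{r(w)^\delta-1}{\delta}\leq r(w)^\delta\log r(w).
\]
The derivative of $M$ in the directions $e_{j_1}-e_{i_1},\ldots,e_{j_h}-e_{i_h}$ equals
\[
M\prod_{t=1}^h\big(1+(t-1)\delta\big)g_{i_tj_t}.
\]
It converges uniformly to the corresponding derivative of $w^p$. If $h\leq2d$ and $4d\delta\leq\varepsilon$, it is bounded by $\|w\|r(w)^\varepsilon$ times a constant depending only on $d$ and $\varepsilon$. Smoothness and convergence now follow from (\ref{M}) and dominated convergence.

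By (\ref{psi}) and Proposition \ref{nec}(a), $G_\delta$ vanishes on the tied faces.
\fdem

Uniform convergence alone cannot transfer a sign from $G$ to $G_\delta$, because $G$ has zeros. The next result factors out the zeros on the tied faces.

\begin{pro}\label{div}
Assume (\ref{M}).
\begin{itemize}
\item[(a)] There are bounded linear maps $L_J:\mathcal V\to\cC^d$, $J\in\cJ$, such that every $F\in\mathcal V$ satisfies $F=\sum_{J\in\cJ}\pi_JL_JF$ on $\Sigma$.
\item[(b)] If $\inf\gamma_B>0$ for every untied $B$, then $G=\sum_{J\in\cJ}\pi_JK_J$ for some $K_J\in\cC^d$ that are strictly positive on the whole of $\Sigma$.
\end{itemize}
\end{pro}

\dem (a) Fix $q\in\Sigma$ with support $S$, and work in its neighbourhood $\{p\in\Sigma:p_j>q_j/2,\ j\in S\}$. The fundamental theorem of calculus, applied in each coordinate outside $S$, gives
\begin{equation}\label{anch}
F(p)=\sum_{I\subset D\setminus S}\pi_I(p)F_I(p),\qquad
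F_I(p)=\int_{[0,1]^I}(\partial_IF)\big(p_S,(t_jp_j)_{j\in I},0\big)\,dt,
\end{equation}
where $\pi_\emptyset=1$ and $F_\emptyset(p)=F(p_S,0)$. The arguments of $\partial_IF$ have coordinate sum at least $1/2$. Hence the derivatives of $F_I$ up to order $d$ are bounded by a multiple of the $\cC^{2d}$ norm of $F$. Also, $F_I=0$ if $S\cup I$ is tied.

Let $\mathcal I$ be the family of minimal sets $I\subset D\setminus S$ for which $S\cup I$ is untied. Every other non-zero term of (\ref{anch}) has an index set that strictly contains a member of $\mathcal I$. Attach it to one such member, chosen independently of $F$. This gives
\[
F=\sum_{I\in\mathcal I}\pi_I\tilde F_I,\qquad \tilde F_I(q)=F_I(q),
\]
since each attached term has an extra factor that vanishes at $q$.

For $I\in\mathcal I$ choose a critical set $J(I)\subset S\cup I$. Minimality of $I$ forces $J(I)\setminus S=I$, so these sets are distinct. Put $L^q_{J(I)}F=\tilde F_I/\pi_{J(I)\cap S}$, and put $L^q_J=0$ for the remaining critical sets. Then $F=\sum_J\pi_JL_J^qF$ near $q$. A finite smooth partition of unity on $\Sigma$ combines these local maps into the required $L_J$.

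(b) Let $I\in\mathcal I$. On $\Sigma_{S\cup I}$, formula (\ref{anch}) reduces to $G=\pi_IG_I$. Thus $G_I=\pi_S\gamma_{S\cup I}$ on $\Sigma^\circ_{S\cup I}$ near $q$, and $G_I(q)>0$ by continuity. For each $J\in\cJ$, therefore, either $L^q_J$ is the zero map or $L^q_JG(q)>0$.

The function $Q=\sum_{J\in\cJ}\pi_J$ on $\Sigma$ belongs to $\mathcal V$. For small $\eta>0$ all the functions
\[
K_J^q=\eta+L_J^q(G-\eta Q)
\]
are positive at $q$, and hence near $q$. They satisfy $\sum_J\pi_JK_J^q=G$. A partition of unity subordinate to these smaller neighbourhoods completes the proof.
\fdem

The following representation will serve for all four orders.

\begin{pro}\label{rep}
Assume (\ref{M}), and let $G=\sum_{J\in\cJ}\pi_JK_J$ with $K_J\in\cC^d$. For small $\delta$ we have $\Psi=\sum_{J\in\cJ}\Psi_J$, where
\[
\Psi_J(y)=\pi_J(y)\,s^{-\xi-|J|}K_{J,\delta}(y/s)
\]
and $K_{J,\delta}\to K_J$ in $\cC^d$. The functions $\kappa_J=(-1)^{d-|J|}\partial_{D\setminus J}\Psi_J$ satisfy
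\begin{equation}\label{kappa}
\kappa_J(y)=\xi^{d-|J|}\,\pi_J(y)\,s^{-\xi-d}\,\{K_J(y/s)+o(1)\}
\end{equation}
as $\delta\downarrow0$, uniformly in $y\in[0,\infty)^d\setminus\{0\}$.
\end{pro}

\dem Take $K_{J,\delta}=K_J+L_J(G_\delta-G)$. The first assertion follows from (\ref{psi}) and Propositions \ref{conv} and \ref{div}(a).

The factor $\pi_J(y)$ does not involve the variables of differentiation, and we apply Leibniz's rule to the other two factors. The term in which all derivatives fall on the power of $s$ contributes
\[
(\xi+|J|)\cdots(\xi+d-1)\,\pi_J(y)\,s^{-\xi-d}K_{J,\delta}(y/s),
\]
where an empty product equals one. A derivative of order $h$ of $K_{J,\delta}(y/s)$ is $O(s^{-h})$, uniformly in $\delta$. So each remaining term is $\pi_J(y)s^{-\xi-d}O(\xi^{d-|J|-1})$.
\fdem

\section{The lower orthant order}

We show in this section that only the critical faces matter for the pointwise comparison of $C$ and $\hat C$.

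\begin{pro}\label{lo}
Under (\ref{M}) the following statements are equivalent.
\begin{itemize}
\item[(i)] $\hat C\preceq_{lo}C$ for some jointly tail dependent $C^*$.
\item[(ii)] $\hat C\preceq_{lo}C$ for $C^*=C^*_\delta$ and all sufficiently small $\delta>0$.
\item[(iii)] $\inf(-1)^{|J|}\gamma_J>0$ for every critical set $J$.
\end{itemize}
If they hold and $\cJ\neq\emptyset$, then $\hat C<C$ on $(0,1)^d$ for all sufficiently small $\delta$.
\end{pro}

\dem Clearly (ii) implies (i). Assume (i) and let $J$ be critical. The proper subsets of $J$ are tied, so the right side of (\ref{ie}) reduces to $(-1)^{|J|}\rho_J$. This function is therefore nonnegative, and Proposition \ref{nec}(b) gives (iii).

Assume (iii), and apply Proposition \ref{rep} with $K_J=L_JG$. No other critical set is contained in $J$, so $K_J=\gamma_J$ on $\Sigma_J^\circ$. Since $K_J$ is Lipschitz, there are constants $c,A>0$ with
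\begin{equation}\label{lip}
(-1)^{|J|}K_J(p)\geq c-A\sum_{k\notin J}p_k,\qquad p\in\Sigma,\ J\in\cJ .
\end{equation}

Let $x\in(0,\infty)^d$ and $y_j=x_j^{-\delta}$, and put $R_J=\prod_{k\notin J}[0,y_k]$. We have $\Psi_J(y_B,0)=0$ unless $J\subset B$. By (\ref{ie}), (\ref{psi}) and the fundamental theorem of calculus,
\begin{equation}\label{box}
\log\frac{C(e^{-x})}{\hat C(e^{-x})}
=\sum_{J\in\cJ}\sum_{B\supset J}(-1)^{|B|}\Psi_J(y_B,0)
=\sum_{J\in\cJ}(-1)^{|J|}\int_{R_J}\kappa_J(y_J,v)\,dv .
\end{equation}
When $J=D$ the integral means $\kappa_D(y)$.

The integrand may have the wrong sign far from the face $\Sigma_J$, but its weight concentrates near that face. To see this, write $s=\sum_{j\in J}y_j+\sum_{k\notin J}v_k$ and $N=\xi+d$. For $k\notin J$,
\[
0\leq\Big[v_ks^{-N}\Big]_{v_k=0}^{v_k=y_k}=\int_0^{y_k}\Big(1-N\frac{v_k}{s}\Big)s^{-N}dv_k .
\]
Integrating over the other variables gives
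\[
\int_{R_J}\frac{v_k}{s}\,s^{-N}dv\leq\frac1N\int_{R_J}s^{-N}dv ,
\]
whatever the size of $R_J$. By (\ref{kappa}) and (\ref{lip}), the term of (\ref{box}) indexed by $J$ is thus at least
\[
\xi^{d-|J|}\pi_J(y)\Big(c-\frac{Ad}{N}-o(1)\Big)\int_{R_J}s^{-N}dv ,
\]
where $o(1)$ does not depend on $y$. For small $\delta$ this is positive for all $x$ and all $J\in\cJ$. Hence $\hat C<C$ on $(0,1)^d$, and (ii) follows by continuity.
\fdem

Suppose in particular that no pair is tied. Then (iii) says that $G$ is positive inside each edge of $\Sigma$ and has positive inward derivatives at its ends. Explicitly, for all $i\neq j$,
\begin{align}
\sum_l\beta_{l,i}^{\,t}\beta_{l,j}^{1-t}&>\sum_{l,k}\alpha_{l,k,i}^{\,t}\alpha_{l,k,j}^{1-t},\qquad 0<t<1,\label{hel}\\
\sum_l\beta_{l,i}\log\frac{\beta_{l,i}}{\beta_{l,j}}&<\sum_{l,k}\alpha_{l,k,i}\log\frac{\alpha_{l,k,i}}{\alpha_{l,k,j}}.\label{kl}
\end{align}
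In this case the lower orthant order is attainable for the $d$-variate process if and only if it is attainable for each bivariate subprocess separately.

\section{The upper orthant, concordance and supermodular orders}

We need to pass from exponent measures to distributions. For upper orthants this step is due to Corradini and Strokorb (2024). The usual compound Poisson argument gives it in the form we need.

\begin{pro}\label{poi}
Let $X$ and $\hat X$ be max-stable vectors in $(0,\infty)^d$ with Fr\'echet margins and exponent measures $\nu$ and $\hat\nu$. If $f$ is bounded and measurable, and
\begin{equation}\label{gen}
\int\{f(x\vee z)-f(x)\}\,d(\nu-\hat\nu)(z)\geq0\qquad\mbox{for all }x\in(0,\infty)^d,
\end{equation}
then $Ef(\hat X)\leq Ef(X)$.
\end{pro}

\dem Fix $a>0$ and let ${\bf a}=(a,\ldots,a)$. Choose $\Lambda$ larger than the masses of $\nu$ and $\hat\nu$ outside $[0,a]^d$. Let $V_1,V_2,\ldots$ be independent, with law $\nu/\Lambda$ outside $[0,a]^d$ and the remaining mass at the origin. Then $X\vee{\bf a}$ has the law of ${\bf a}\vee V_1\vee\cdots\vee V_N$, where $N$ is an independent Poisson variable with mean $\Lambda$. Represent $\hat X\vee{\bf a}$ in the same way by independent variables $\hat V_i$.

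Given $N$, replace the $\hat V_i$ by the $V_i$ one at a time. Conditionally on the other variables, each replacement changes the expectation of $f$ by $\Lambda^{-1}$ times an integral of the form (\ref{gen}), with $x\geq{\bf a}$. Hence $Ef(\hat X\vee{\bf a})\leq Ef(X\vee{\bf a})$. Now let $a\downarrow0$.
\fdem

Consider the conditions
\begin{itemize}
\item[$(P_{uo})$] $\inf\gamma_J>0$ for every untied set $J$;
\item[$(P_{c})$] $(P_{uo})$ holds and every critical set has an even number of elements;
\item[$(P_{sm})$] $(P_{uo})$ holds and every critical set has two elements.
\end{itemize}

\begin{pro}\label{uo}
Assume (\ref{M}), and let $o$ be one of $uo$, $c$, $sm$. The following statements are equivalent.
\begin{itemize}
\item[(i)] $\hat C\preceq_oC$ for some jointly tail dependent $C^*$.
\item[(ii)] $\hat C\preceq_oC$ for $C^*=C^*_\delta$ and all sufficiently small $\delta>0$.
\item[(iii)] Condition $(P_o)$ holds.
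\end{itemize}
\end{pro}

\dem Again (ii) implies (i). Assume (i). In all three cases $\hat C\preceq_{uo}C$. Inclusion--exclusion gives
\[
\rho_J(x)=\lim_{t\downarrow0}\frac{P(U_j>e^{-tx_j},\,j\in J)-P(\hat U_j>e^{-tx_j},\,j\in J)}{t}\geq0,
\]
so $(P_{uo})$ follows from Proposition \ref{nec}(b).

If $o=c$, Proposition \ref{lo} also applies. On a critical face both $\gamma_J$ and $(-1)^{|J|}\gamma_J$ are then positive, so $|J|$ is even.

If $o=sm$, suppose that $J$ is critical and $|J|\geq3$. All pairs in $J$ are tied, so $U_J$ and $\hat U_J$ have the same bivariate margins. Let $f$ be a polynomial in $u_J$. For large $A$, both functions
\[
A\sum_{i,j\in J,\ i<j}u_iu_j\pm f(u_J)
\]
are supermodular on the unit cube. It follows that $Ef(U_J)=Ef(\hat U_J)$. Hence $C_J=\hat C_J$, contrary to Proposition \ref{nec}(b). This proves (iii) in all cases.

Now assume $(P_{uo})$. Apply Proposition \ref{rep} with the strictly positive functions $K_J$ of Proposition \ref{div}(b). For all small $\delta$,
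\begin{equation}\label{pos}
\Psi\geq0\qquad\mbox{and}\qquad\kappa_J\geq0\quad(J\in\cJ).
\end{equation}
Fix such a $\delta$ with $\xi>2$. Let $X$ and $\hat X$ have copulas $C$ and $\hat C$, and margins $\exp(-y^{-\xi})$. Their exponent measures satisfy
\[
\nu\{z_B>y_B\}=\sum_l\Big(\sum_{j\in B}y_j\beta_{l,j}^{-\delta}\Big)^{-\xi},\qquad
\hat\nu\{z_B>y_B\}=\sum_{l,k}\Big(\sum_{j\in B}y_j\alpha_{l,k,j}^{-\delta}\Big)^{-\xi},
\]
and the difference of these two quantities is $\Psi(y_B,0)$. Taking $B=D$ and letting all coordinates of $y$ but one decrease to zero shows that both measures are concentrated on $(0,\infty)^d$.

Let $f$ be the indicator of $\{z>y\}$, with $y\in(0,\infty)^d$, and let $B=\{j:x_j\leq y_j\}$. The integral in (\ref{gen}) is zero if $B$ is empty, and equals $\Psi(y_B,0)\geq0$ otherwise. Proposition \ref{poi} gives (ii) for $o=uo$. Condition $(P_c)$ also implies (iii) of Proposition \ref{lo}, which gives (ii) for $o=c$.

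It remains to treat $(P_{sm})$. All critical sets are now pairs, so $\nu-\hat\nu$ has the density
\[
(-1)^d\partial_D\Psi=\sum_{\{i,j\}\in\cJ}\partial_i\partial_j\kappa_{\{i,j\}}
\]
on $(0,\infty)^d$. Let $h$ be smooth, supermodular and zero near the origin, and suppose that $h$ and its derivatives of order at most two are bounded. Each $\kappa_{\{i,j\}}$ is twice continuously differentiable away from the origin and homogeneous of order $2-\xi-d<-d$. It contains the factor $y_iy_j$, so $\partial_j\kappa_{\{i,j\}}=0$ on $\{y_i=0\}$ and $\kappa_{\{i,j\}}=0$ on $\{y_j=0\}$. We may therefore integrate by parts, first in $y_i$ and then in $y_j$, with absolutely convergent integrals and no boundary terms. By (\ref{pos}),
\begin{equation}\label{parts}
\int h\,d(\nu-\hat\nu)=\sum_{\{i,j\}\in\cJ}\int_{(0,\infty)^d}\kappa_{\{i,j\}}\,\partial_i\partial_jh\;dy\geq0 .
\end{equation}

Let $f$ be bounded, continuous and supermodular on $(0,\infty)^d$, and let $x\in(0,\infty)^d$. The function $z\mapsto f(x\vee z)-f(x)$ is bounded, continuous and supermodular on $\mathbb R^d$, and vanishes for $z\leq x$. Its convolutions with sufficiently concentrated nonnegative mollifiers vanish for $z\leq x/2$ and satisfy (\ref{parts}). Both exponent measures are finite outside $[0,x/2]$, so dominated convergence yields (\ref{gen}). Thus $Ef(\hat X)\leq Ef(X)$. Increasing transformations of the coordinates preserve supermodularity, and we conclude that $\hat C\preceq_{sm}C$.
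\fdem

If no pair is tied, the three conditions coincide. They then say that (\ref{kl}) holds for all $i\neq j$ and that $G>0$ at every point of $\Sigma$ other than the vertices. For sufficiency, note that (\ref{kl}) gives $G(p)\geq c\sum_{j\neq i}p_j$ near the vertex $e_i$. So in this case, if any jointly tail dependent innovation copula gives the upper orthant order, Galambos innovations give the supermodular order. For $d\leq3$, conditions $(P_c)$ and $(P_{sm})$ coincide even when there are ties.

The proofs treat the two families of vectors in (\ref{cop}) symmetrically. The criteria for $C\preceq\hat C$ are therefore obtained by replacing $G$ with $-G$. Consequently, for each of the four orders, the two directions cannot both be attained unless $C=\hat C$ for every innovation copula.

\section{The tail dependence of some M5 processes}

We first show that a simple class of signatures already produces many functions $G$.

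\begin{pro}\label{real}
Let $F$ be a finite real linear combination of functions $w^p$, $w\in(0,\infty)^d$, that vanishes at the vertices of $\Sigma$. There is a $1$-dependent M5 process with finitely many non-zero signatures, all strictly positive, for which $G$ is a positive multiple of $F$.
\end{pro}

\dem On $\Sigma$ we have $cw^p=(cw)^p$ for $c>0$. So $F=\sum_ha_h^p-\sum_hb_h^p$ for two finite families of positive vectors. The values at the vertices give $\sum a_h=\sum b_h$. By adding the same positive vector to both families, we make this common sum equal to $(t,\ldots,t)$.

Give each vector its own index $l$. Use $a_h/(3t)$ at the lag $k=0$, and use $b_h/(3t)$ at both lags $k=0,1$. The signatures sum to one in each coordinate, and $\theta_j=2/3$. The $\beta_l$ are the vectors $a_h/(2t)$ and $b_h/(2t)$. Hence $G=F/(6t)$.
\fdem

Write $v_j=2^{p_j}-1$, so that $\log2\leq v_j/p_j\leq1$. Every polynomial in the $v_j$ is a linear combination of functions $w^p$. The following choices show that the four criteria are different.
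\begin{itemize}
\item Let $d=3$ and $F=v_1v_2+v_1v_3+v_2v_3-12v_1v_2v_3$. No pair is tied, and the lower orthant order is attainable. The upper orthant order is not, because $2^{1/3}-1>1/4$ makes $F$ negative at the centre of $\Sigma$.
\item Let $d=3$ and $F=v_1v_2v_3$. The only critical set is $D$. The upper orthant order is attainable and the lower orthant order is not.
\item Let $d=4$ and $F=v_1v_2v_3v_4$. The concordance order is attainable and the supermodular order is not.
\end{itemize}

For $d=2$, the tail dependence coefficients satisfy $\lambda^{(C)}-\lambda^{(\hat C)}=\rho_D(1,1)$. Consider five patterns: the vectors $(2,1)/9$ and $(1,2)/9$, each at one lag, and the vectors $(4,1)/30$, $(1,4)/30$ and $(5,5)/30$, each at two lags. For the M4 process,
\[
\lambda^{(C)}=\frac{123}{180}<\frac{124}{180}=\lambda^{(\hat C)} .
\]
On the other hand,
\[
G(p)=\frac16\Big(\frac{2^{p_1}+2^{p_2}}{3}-\frac{4^{p_1}+4^{p_2}+5}{10}\Big)
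=\frac{v_1v_2\,(3\cdot2^{p_1}+3\cdot2^{p_2}-1)}{180},
\]
so $(P_{sm})$ holds. With Galambos innovations and small $\delta$, the same signatures give $\hat C\preceq_{sm}C$ and $\lambda^{(C)}>\lambda^{(\hat C)}$.

The logistic family, which Ferreira (2012) uses as an illustration, cannot take the place of the Galambos family. Write it as $C^*(e^{-x})=\exp\{-(x_1^{1/b}+x_2^{1/b})^b\}$ for $0<b<1$, and let $b=0$ denote the M4 case.

\begin{pro}
For $d=2$ there are finitely many strictly positive signatures with the following properties: $\hat C\preceq_{sm}C$ and $\lambda^{(C)}>\lambda^{(\hat C)}$ under $C^*_\delta$ for all small $\delta$, whereas $\lambda^{(C)}<\lambda^{(\hat C)}$ under the logistic copula for every $b\in[0,1)$.
\end{pro}

\dem Apply Proposition \ref{real} to
\[
F=v_1v_2(1-T^N),\qquad T=\big(2^{p_1-1/2}-2^{p_2-1/2}\big)^4,
\]
where $N$ is a positive integer. On $\Sigma$ we have $0\leq T\leq1/4$. Hence $\inf\gamma_D>0$, and Propositions \ref{lo} and \ref{uo} give the assertions about $C^*_\delta$.

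The logistic copula corresponds to $W_j=E_j^{-b}/\Gamma(1-b)$, with $E_1,E_2$ independent standard exponential variables. The computation of (\ref{mel}) remains valid at $p=(\frac12+it,\frac12-it)$, $t\in\mathbb R$. At these points
\[
T=16\sin^4(t\log2),\qquad E(W^p)=\frac{|\Gamma(1-b/2-ibt)|^2}{\Gamma(1-b)} .
\]
The right side of (\ref{mel}) is integrable in $t$. By Fourier inversion, $\rho_D(1,1)$ is a positive multiple of
\[
\int_{\mathbb R}\omega_b(t)\,(1-T^N)\,dt,\qquad
\omega_b(t)=\frac{|2^{1/2+it}-1|^2\,|\Gamma(1-b/2-ibt)|^2}{1/4+t^2}.
\]
Since $|\Gamma(1-b/2-ibt)|^2\leq\pi$, the integral of $\omega_b$ is at most a constant $A$ independent of $b$. Choose a compact interval of positive length on which $T\geq2$. The gamma function has no zeros, so $\omega_b$ is bounded away from zero there, uniformly in $b\in[0,1]$. The displayed integral is therefore at most $A-c2^N$, with $c>0$ independent of $b$ and $N$. It is negative for all $b\in[0,1)$ once $N$ is large.
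\fdem

Two questions remain open. Our criteria do not cover non-zero signature vectors with some zero entries, for which $G$ can be discontinuous at the boundary of $\Sigma$. Also, the Galambos copulas that we use are only weakly tail dependent, and we have not determined how strong the tail dependence of the innovations can be while the ordering still holds.

\end{document}
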